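# Minimal Number of Periods and Edge Effects in the Space Time Autoregressive Model with Artificial Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many periods are needed to estimate the PSTAR-ANN$(p)$ model of Wang and Andrews on a lattice of $n=n_1n_2$ sites with row-standardized queen weights. We assume a stationary process, covariates that are constant in time, a known error law, a regular network and a nonzero first temporal lag. For Gaussian errors and $p\ge4$, the rate $n^{-1/2}$ is attainable uniformly on every compact parameter set if and only if at least $p-1$ consecutive periods are observed. With between $2$ and $p-2$ periods, the worst-case minimax rate is exactly $(n_1+n_2)^{-1/2}$. In that range the interior of the lattice does not identify the model, but its edge does. For every non-Gaussian error law with a finite moment of order greater than two, two periods give the rate $n^{-1/2}$ for any fixed $p$.

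## 1 Introduction

Spatial data often cover many locations and very few dates. An election, for example, gives thousands of county results, but only once in four years. It is therefore useful to know how many dates a dynamic spatial model requires.

Space-time autoregressions describe each observation through past values at nearby sites (Pfeifer and Deutsch [14]). Wang and Andrews [18] combined them with a neural network to obtain the PSTAR-ANN$(p)$ model
$$Y_t=\sum_{i=0}^p\phi_iW_nY_{t-i}+X_t\beta+\boldsymbol F(X_t\boldsymbol\gamma')\lambda+\varepsilon_t .$$
Their likelihood conditions on $p$ initial periods, so it needs at least $p+1$ periods, and their limit theory lets the number of periods diverge. Following Yao and Brockwell [21], they treat the edge of the lattice as negligible.

Later work on dynamic spatial panels keeps the number of periods fixed; see Kuersteiner and Prucha [11] and Bai and Chen [2], and earlier Yang [20]. These methods evaluate the model equation at the data, so they too need more periods than lags. Another line of work recovers a first-order vector autoregression from its stationary law. Young, Yeung and Raftery [22] treat Gaussian errors, and Recke et al. [16] obtain generic identification from higher cumulants. The closest model is that of Mlikota [13], which has one network matrix at every lag and is studied for long series observed at a lower frequency. We know of no earlier convergence rate for the PSTAR-ANN$(p)$ model with at most $p$ periods.

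Edge effects are known to bias lattice estimators (Guyon [9]) and can dominate the variance of a spatial sum (Lahiri and Robinson [12]). It is also known that irregularity of a network can identify peer effects (Bramoullé, Djebbari and Fortin [3]). Here the irregular sites are a vanishing fraction of the lattice, and they determine the optimal rate.

In this paper, $T$ counts all observed periods. We assume stationarity, time-invariant covariates, a known error law, a regular network and $\phi_1\ne0$ (Assumptions 1–5). A single estimator then has the following rates, uniformly on compact parameter sets.

| Periods | Gaussian errors | Non-Gaussian errors |
|---|---|---|
| $2\le T\le p-2$ | $(n_1+n_2)^{-1/2}$ | $n^{-1/2}$ |
| $T\ge\max(2,p-1)$ | $n^{-1/2}$ | $n^{-1/2}$ |

Our main lower bound shows that, for $p\ge4$, the Gaussian column cannot be improved on any neighborhood of an explicit parameter value. Thus exactly two of the $p+1$ periods can be saved without losing the uniform root-$n$ rate. On a square lattice, dropping one more period slows the rate to $n^{-1/4}$. We also give two Gaussian models that then become indistinguishable when a thin boundary strip is deleted.

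## 2 PSTAR-ANN$(p)$ Model with a Fixed Number of Periods

### 2.1 The Model

Let $\Lambda=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, with $n_1\ge n_2$ and $n=n_1n_2$. Limits are taken as $n_2\to\infty$ with $p$ and $T$ fixed. Sites $s,u$ are neighbors if $d(s,u)=\|s-u\|_\infty=1$.

Let $G$ be $\Lambda$, the half plane $\mathbb H=\mathbb Z\times\{1,2,\dots\}$, or $\mathbb Z^2$. Write $N_G$ for its adjacency matrix, $D_G$ for its diagonal matrix of degrees, and $W_G=D_G^{-1}N_G$. With $W_n=W_\Lambda$, the model is
$$Y_t=\sum_{i=0}^p\phi_iW_nY_{t-i}+g_\vartheta(X)+\varepsilon_t,\qquad g_\vartheta(x)=x'\beta+\sum_{l=1}^h\lambda_lF(x'\gamma_l),\qquad t\in\mathbb Z.\tag{1}$$
Here $F$ is the logistic function, $g_\vartheta(X)=(g_\vartheta(x_s))_s$, $\vartheta=(\beta,\lambda,\gamma)$ and $\theta=(\phi,\vartheta)$. We identify $\phi$ with the polynomial $\phi(z)=\sum_{i=0}^p\phi_iz^i$. The data are $X$ and $Y_1,\dots,Y_T$, taken from the stationary causal solution of (1).

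**Assumption 1.** The parameter space $\Theta=\Phi\times\mathcal N$ is compact. There is a compact interval $J$, containing the eigenvalues of $W_n$ for all large $n_2$, such that $1-\tau\phi(z)\ne0$ for $\phi\in\Phi$, $\tau\in J$ and $|z|\le1$.

**Assumption 2.** $\phi_1\ne0$ for every $\phi\in\Phi$.

**Assumption 3.** The covariates $x_s$ do not depend on time. They are i.i.d., independent of the errors, and $\mathbb E|x_s|^2<\infty$.

**Assumption 4.** Distinct points of $\mathcal N$ give values $g_\vartheta(x_s)$ that differ with positive probability. The matrix $\mathbb E[\nabla_\vartheta g_\vartheta(x_s)\nabla_\vartheta g_\vartheta(x_s)']$ is nonsingular on $\mathcal N$.

**Assumption 5.** The errors are i.i.d. with a known law, mean zero, variance one and a finite absolute moment of some order greater than two.

Assumption 1 is causality, uniformly in the lattice size. It holds with $J=[-1,1]$ if $\sum|\phi_i|<1$ on $\Phi$. We call $\phi$ *admissible* if it satisfies the nonvanishing conditions in Assumptions 1 and 2. The admissible set is open.

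Assumption 2 cannot simply be dropped. The polynomials $az^{p-1}$ and $az^p$ give the same law to the data whenever $T\le p-1$.

Under Assumption 3, model (1) determines the conditional law of the responses without a separate model for unobserved past covariates. The law of $x_s$ need not be known.

Assumption 4 is the usual regularity condition for a network (Hwang and Ding [10], Fukumizu [8]). It holds if $x_s$ has a density, the weights $\lambda_1>\dots>\lambda_h$ are nonzero, and the $\gamma_l$ are distinct with positive first entries. To see this, restrict a linear relation to a generic line through the origin and successively eliminate the poles nearest to zero.

Assumption 5 covers the normal, Laplace and Student laws used in [18].

### 2.2 Moving Average Representation

Define $\psi_j$ and $\Psi_j^G$ by
$$\frac1{1-\tau\phi(z)}=\sum_{j\ge0}\psi_j(\tau)z^j,\qquad \Psi_j^G=\psi_j(W_G).$$
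Matrices are extended by zero outside $G$. Constants $C<\infty$ and $\varrho<1$ may change between lines and never depend on the lattice size.

**Lemma 1.** Let $\partial$ be a partial derivative in $\phi$ of order $0$, $1$ or $2$. Uniformly on compact admissible sets, for $s\in G\subset G'$,
$$|\partial\Psi_j^G(s,u)|\le C\varrho^{\,j+d(s,u)},\qquad |\partial(\Psi_j^G-\Psi_j^{G'})(s,u)|\le C\varrho^{\,j+d(s,u)+d(s,G'\setminus G)}.$$

*Proof.* We use the approximation method of Demko, Moss and Smith [5]. The matrix $W_G$ is similar to the symmetric matrix $S_G=D_G^{-1/2}N_GD_G^{-1/2}$. A finitely supported vector on $\mathbb H$ or $\mathbb Z^2$ can be translated into a large $\Lambda$ without changing its quadratic form. Hence every $S_G$ has spectrum in $J$. Since degrees lie between 3 and 8, we have $\|P(W_G)\|\le2\sup_J|P|$ for continuous $P$.

By compactness, $1-\tau\phi(z)$ stays away from zero for $\tau$ in a complex neighborhood of $J$ and $|z|\le R$, for some $R>1$. Thus $|\partial\psi_j|\le CR^{-j}$ on that neighborhood. Bernstein's approximation theorem gives polynomials $P_k$ of degree at most $k$ with $\sup_J|\partial\psi_j-P_k|\le C\varrho^{j+k}$.

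Now $P_k(W_G)(s,u)=0$ if $k<d(s,u)$. Also $P_k(W_G)$ and $P_k(W_{G'})$ have the same row $s$ if $k<d(s,G'\setminus G)$. Both bounds follow, because the larger of the two distances is at least half their sum. ∎

On each $G$, the stationary solution is therefore
$$Y_t=\mu+V_t,\qquad \mu=(I-\phi(1)W_G)^{-1}g_\vartheta(X),\qquad V_t=\sum_{j\ge0}\Psi_j^G\varepsilon_{t-j}.\tag{2}$$
Put $\Gamma_k^G=\operatorname{Cov}(V_{t+k},V_t)=\sum_j\Psi_{j+k}^G(\Psi_j^G)'$ and $d(s)=d(s,\mathbb Z^2\setminus\Lambda)$. Lemma 1 and the triangle inequality give, for $s,u\in\Lambda$,
$$|\partial\Gamma_k^G(s,u)|\le C\varrho^{d(s,u)},\qquad |\partial(\Gamma_k^\Lambda-\Gamma_k^{\mathbb Z^2})(s,u)|\le C\varrho^{d(s,u)+d(s)}.\tag{3}$$

## 3 Model Identification

A dot denotes the derivative with respect to $\phi$ in a direction $\eta(z)=\sum_{i=0}^p\eta_iz^i$.

### 3.1 Covariances in the Interior

On $\mathbb Z^2$ the weight matrix is symmetric, with Fourier multiplier
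$$\widehat W(\xi)=\{(1+2\cos\xi_1)(1+2\cos\xi_2)-1\}/8$$
and spectrum $[-1/2,1]$. Hence $\Gamma_k^{\mathbb Z^2}=c_k(W_{\mathbb Z^2})$, where
$$c_k(\tau)=\sum_j\psi_{j+k}(\tau)\psi_j(\tau).$$
The covariances of $T$ periods are equivalent to the analytic functions $c_0,\dots,c_{T-1}$. Expansion at zero gives
$$c_0(\tau)=1+2\phi_0\tau+O(\tau^2),\qquad c_k(\tau)=\phi_k\tau+O(\tau^2)\quad(k\ge1).\tag{4}$$

For $p\ge4$ and $0<a<1/(2p)$, define
$$\begin{aligned}
\phi^{(1)}(z)&=a(2z+\dots+2z^{p-3}+3z^{p-2}),\\
\phi^{(2)}(z)&=a(2z+\dots+2z^{p-1}-z^p),\\
\phi^*(z)&=a(2z+\dots+2z^{p-2}+z^{p-1}),\qquad \eta^*(z)=z^{p-2}(1-z)^2.
\end{aligned}\tag{5}$$
The three lag polynomials are admissible with $J=[-1,1]$. Each equals $(2p-3)a$ at $z=1$, and $\eta^*(1)=0$.

**Lemma 2.** Let $0\le k\le p-3$.

(a) The polynomials $\phi^{(1)}$ and $\phi^{(2)}$ have the same function $c_k$.

(b) At $\phi^*$, in the direction $\eta^*$, we have $\dot c_k\equiv0$.

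*Proof.* By analyticity we may take $\tau$ small. Consider
$$\phi(z)=2a(z+\dots+z^{M-1})+bz^M,\qquad M\ge2,$$
and put $A=2a\tau$, $B=b\tau$. The Yule–Walker equations are
$$c_k-A\sum_{i=1}^{M-1}c_{|k-i|}-Bc_{|k-M|}=1_{\{k=0\}},\qquad k\ge0.\tag{6}$$
For small $\tau$, the equations with $0\le k\le M$ have a unique solution. It is $c_k=\bar c+ve_k$, where
$$v=\frac1{1+A+B(A-B)},\qquad \bar c=\frac{Av}{1-\tau\phi(1)},\qquad (e_0,\dots,e_M)=(1,0,\dots,0,B-A).\tag{7}$$
Indeed, $\bar c$ contributes $Av$ to the left side of every equation. The term $ve_k$ contributes $v\{1+B(A-B)\}$ for $k=0$ and $-Av$ for $1\le k\le M$.

For (a), take $(M,b)=(p-2,3a)$ and $(M,b)=(p,-a)$. Both give $B(A-B)=-3a^2\tau^2$ and the same $\phi(1)$. Hence they give the same $v$ and $\bar c$.

For (b), take $M=p-1\ge3$ and $B=A/2$. Then $e_M=-A/2$, and (6) at $k=M+1$ gives $c_{M+1}=\bar c+v(-A-A^2/2)$. Differentiate the Yule–Walker equations of $\phi^*+\delta\eta^*$ at $\delta=0$. We obtain the left side of (6) applied to $\dot c$, with right side
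$$\tau\,(c_{|M-1-k|}-2c_{|M-k|}+c_{|M+1-k|}).$$
After division by $\tau v$, this right side is $-A^2/2,\ -A/2,\ 1,\ -2$ for $k=0,\ 1,\ M-1,\ M$, respectively, and zero for the other $k\le M$. Substitution shows that the unique solution is
$$\dot c_0=\dots=\dot c_{M-2}=0,\qquad \dot c_{M-1}=\tau v,\qquad \dot c_M=\tau v(A-2).\qquad∎$$

One more period removes every such ambiguity.

**Lemma 3.** If $T\ge\max(2,p-1)$, the map $\phi\mapsto(c_0,\dots,c_{T-1})$ is injective and has an injective derivative on the admissible set.

*Proof.* We construct a smooth left inverse from finitely many Taylor coefficients. After adding zero lags, we may assume $p=T+1\ge3$. Equation (4) gives $\phi_0,\dots,\phi_{p-2}$. The identity
$$c_k(\tau;\phi-\phi_0)=(1+\tau\phi_0)^{-2}\,c_k\big(\tau/(1+\tau\phi_0);\phi\big)$$
reduces the problem to $\phi_0=0$. It remains to find $x=\phi_{p-1}$ and $y=\phi_p$.

For the scalar autoregression with coefficients $\tau\phi_j$, let $b_{m,j}$ and $v_m$ be the coefficients and error variance of the best linear predictor of order $m$. They are rational functions of $c_0,\dots,c_m$. We have $b_{p,j}=\tau\phi_j$ and $v_p=1$. The Durbin–Levinson recursion [4, Section 5.2], run backwards, reads
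$$b_{m-1,j}=\frac{b_{m,j}+b_{m,m}b_{m,m-j}}{1-b_{m,m}^2},\qquad v_{m-1}=\frac{v_m}{1-b_{m,m}^2}.$$
Two steps show that $c_0,\dots,c_{p-2}$ determine
$$\begin{aligned}
\frac1{v_{p-2}}&=1-\tau^2y^2-\frac{\tau^2(x+\tau\phi_1y)^2}{1-\tau^2y^2}\\
&=1-(x^2+y^2)\tau^2-2\phi_1xy\,\tau^3-y^2(\phi_1^2+x^2)\tau^4+O(\tau^5),\\[4pt]
\frac{b_{p-2,p-2}}{v_{p-2}}&=\phi_{p-2}\tau+\phi_2y\tau^2+\frac{\tau^2(x+\tau\phi_1y)(\phi_1+\tau xy)}{1-\tau^2y^2}\\
&=\phi_{p-2}\tau+(\phi_2y+\phi_1x)\tau^2+y(\phi_1^2+x^2)\tau^3+O(\tau^4).
\end{aligned}$$
The first expansion gives $xy$, then $y^2$, then $x^2$. The second gives $y$ and then $x$. In the last step $\phi_2y$ is known, because $\phi_2$ is known when $p\ge4$, and $\phi_2y=xy$ when $p=3$. We have divided only by powers of $\phi_1$ and by $\phi_1^2+x^2$, so this inverse is smooth. ∎

### 3.2 Covariances near an Edge

Edge sites have five neighbors instead of eight. Row standardization therefore makes $W_{\mathbb H}$ nonsymmetric, and this reveals every lag.

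**Lemma 4.** For every $p$, the map $\phi\mapsto\Gamma_1^{\mathbb H}$ is injective and has an injective derivative on the admissible set.

*Proof.* Let $m$ be the uniform probability measure on the unit circle, and put
$$K(\tau,\sigma)=\sum_j\psi_{j+1}(\tau)\psi_j(\sigma)=\int\frac{\bar z\,dm(z)}{(1-\tau\phi(z))(1-\sigma\overline{\phi(z)})}.\tag{8}$$
The interior covariance at lag one gives only $c_1(\tau)=K(\tau,\tau)$.

*Step 1: the edge determines all of $K$.* For a matrix $B$ on $\mathbb H$ that is invariant under horizontal shifts and decays exponentially off the diagonal, set
$$\widetilde B(i,l)=\sum_{k\in\mathbb Z}B((0,i),(k,l)).$$
This operation preserves products and transposes. For the weights it gives $\widetilde W=\widetilde D^{-1}\widetilde N$. Here $\widetilde N$ is tridiagonal with diagonal entries 2 and adjacent entries 3, and $\widetilde D=8I-3ee'$, where $e$ is the first unit vector.

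Put $\widetilde S=\widetilde D^{-1/2}\widetilde N\widetilde D^{-1/2}$. Diagonal dominance gives $-\widetilde D/2\preceq\widetilde N\preceq\widetilde D$. Also $\widetilde S$ is a finite rank perturbation of $\widetilde N/8$, whose spectrum is $[-1/2,1]$. So the spectrum of $\widetilde S$ is exactly $[-1/2,1]$. Since $\widetilde S$ is tridiagonal with nonzero adjacent entries, $e$ is cyclic. The spectral theorem represents $\widetilde S$ as multiplication by $\tau$ on $L^2(\nu)$, with $e$ represented by $1$ and $\operatorname{supp}\nu=[-1/2,1]$.

The recursion $(I-\phi_0W)\Psi_j=1_{\{j=0\}}I+\sum_{i\ge1}\phi_iW\Psi_{j-i}$ shows that $\widetilde\Psi_j=\psi_j(\widetilde W)$. Therefore
$$\widetilde D^{1/2}\widetilde\Gamma_1\widetilde D^{1/2}=\sum_j\psi_{j+1}(\widetilde S)(8I-3ee')\psi_j(\widetilde S).$$
On $L^2(\nu)$ this is the operator
$$f\longmapsto 8K(\tau,\tau)f(\tau)-3\int K(\tau,\sigma)f(\sigma)\,d\nu(\sigma).\tag{9}$$

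The linear map from a continuous kernel $K$ to the operator (9) is injective. If (9) vanishes, multiplication by $K(\tau,\tau)$ is a compact operator. This forces $K(\tau,\tau)=0$, because $\operatorname{supp}\nu$ has no isolated point. The integral operator then vanishes, so $K=0$ on $[-1/2,1]^2$.

Apply this to a difference of two kernels, or to $\dot K$, and expand (8) at $(0,0)$. We find that equality of $\Gamma_1^{\mathbb H}$ implies equality of
$$I_\phi(H)=\int\bar z\,H(\phi(z))\,dm(z)$$
for every function $H$ on $\mathbb C$ that is a polynomial in the real and imaginary parts. Likewise, $\dot\Gamma_1^{\mathbb H}=0$ implies $\dot I_\phi(H)=0$. The first statement extends to bounded Borel $H$, since a compactly supported measure is determined by its moments. The second extends to smooth $H$ by $C^1$ approximation.

*Step 2: only finitely many pairs $z\ne z'$ on the circle satisfy $\phi(z)=\phi(z')$.* This fact is due to Quine [15], and we include a proof. Such pairs also satisfy $\phi(1/z)=\phi(1/z')$. If there were infinitely many, both equations would hold on an irreducible algebraic curve other than the diagonal. On its compact Riemann surface, the first equation says that $z$ and $z'$ have the same poles, with multiplicity. The second says that they have the same zeros. Hence $z'=cz$ for a constant $c$, and $\phi(cz)\equiv\phi(z)$. As $\phi_1\ne0$, we get $c=1$, a contradiction.

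*Step 3: injectivity.* Set $H(\phi(z))=z$ whenever $z$ is the only preimage of $\phi(z)$ on the circle, and $H=0$ elsewhere. By Step 2, $I_\phi(H)=1$. If $\phi^\dagger$ has the same $\Gamma_1^{\mathbb H}$, then $I_{\phi^\dagger}(H)=1$. Since $|H|\le1$, this forces $H(\phi^\dagger(z))=z$ almost everywhere. By the definition of $H$, we get $\phi^\dagger=\phi$.

*Step 4: the derivative.* Suppose $\dot\Gamma_1^{\mathbb H}=0$. Choose $z_0$ on the circle with $\phi'(z_0)\ne0$ such that $\phi(z_0)$ has no other preimage on the circle. Near $\phi(z_0)$, use the real coordinates $(\rho,\omega)\mapsto\phi(e^{\rho+i\omega})$. For $z=e^{i\omega}$ write $\eta(z)/(z\phi'(z))=u(\omega)+iv(\omega)$, with $u,v$ real. For every smooth $H$ supported close to $\phi(z_0)$,
$$\int e^{-i\omega}\{u(\omega)H_\rho(0,\omega)+v(\omega)H_\omega(0,\omega)\}\,d\omega=0.$$
The functions $H(0,\cdot)$ and $H_\rho(0,\cdot)$ can be chosen independently. Thus, on a short arc, $u=0$ and $e^{-i\omega}v(\omega)$ is constant. Since $v$ is real, it is zero. So the polynomial $\eta$ vanishes on an arc, and $\eta=0$. ∎

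### 3.3 Non-Gaussian Errors

Non-Gaussian noise often resolves ambiguities left by covariances, as in all-pass models (Andrews, Davis and Breidt [1]). We show that the degeneracy in Lemma 2(b) disappears for every non-Gaussian law in Assumption 5, even when no higher cumulant exists. For a finitely supported real array $f$, put
$$L(f)=\mathbb E\exp\Big(i\sum_{s,t}f_{s,t}V_{s,t}\Big).$$

**Lemma 5.** Let $G=\mathbb Z^2$, let $\phi$ be admissible, and let the errors be non-Gaussian and satisfy Assumption 5. If $\dot L(f)=0$ for all $f$ supported on two given consecutive periods, then $\eta=0$.

*Proof.* Write $\sum f_{s,t}V_{s,t}=\sum_iw_i\varepsilon_i$, where $i$ runs over sites and times. By Lemma 1, $w$ and $\dot w$ are bounded linear functions of $f$ from $\ell^1$ to $\ell^1$. Let $\chi$ be the characteristic function of the errors. Choose $t_0$ so that $\ell=\log\chi$ is defined on $[-2t_0,2t_0]$. Scale $f$ so that $\max|w_i|\le1$. The hypothesis, applied to $tf$, gives
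$$\sum_i\ell'(tw_i)\dot w_i=0,\qquad 0\le t\le t_0.\tag{10}$$
Since $\ell'(t)=-t+o(t)$, we have $\sum w_i\dot w_i=0$. Thus $\dot c_0=\dot c_1=0$, and (4) gives $\eta_0=\eta_1=0$.

From now on $f$ involves one period, so that $w_{j,s}=(\psi_j(W)f)_s$. With $\phi_+=\phi-\phi_0$ and $y=\tau/(1-\tau\phi_0)$, we have
$$\psi_j(\tau)=\frac{P_j(y)}{1-\tau\phi_0},\qquad P_j(y)=\sum_{k\ge0}y^k\,[z^j]\phi_+^k,\tag{11}$$
where $[z^j]$ extracts a coefficient. The polynomial $P_j$ has degree $j$ and leading coefficient $\phi_1^j$. For $j\ge1$, its linear coefficient is $\phi_j$.

*Step 1: reduction to a power.* We claim that one of the following holds for all $f$:

- (i) $\sum_iw_i^{r-1}\dot w_i=0$, for a fixed integer $r\ge3$;
- (ii) $\sum_i|w_i|^{\alpha-1}\operatorname{sgn}(w_i)\dot w_i=0$, for a fixed $\alpha>2$ that is not an even integer.

Let $\alpha=\sup\{b:\mathbb E|\varepsilon|^b<\infty\}>2$. If a cumulant of some order $3\le r<\alpha$ is nonzero, take the least such $r$. Then $\ell'(t)=-t+ct^{r-1}+o(|t|^{r-1})$ with $c\ne0$, and (10) gives (i).

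Otherwise all integer moments of order below $\alpha$ are those of the normal law. Then $\alpha<\infty$, because the normal law is determined by its moments. Put
$$\Delta(t)=|\chi(t)|^2-e^{-t^2},\qquad Q(t)=\log|\chi(t)|^2+t^2.$$
For $2\le b<\alpha$, Taylor's theorem gives $\Delta(t)=O(|t|^b)$ and $Q(t)-\Delta(t)=O(|t|^{b+2})$. Taking real parts in (10), using $\sum w_i\dot w_i=0$ and integrating, we get
$$\sum_{w_i\ne0}Q(tw_i)\dot w_i/w_i=0.$$
Multiply by $t^{-\zeta-1}$ and integrate over $(0,t_0)$. For $2<\operatorname{Re}\zeta<\alpha$ this yields
$$E(\zeta)\int_0^{t_0}\frac{Q(t)}{t^{\zeta+1}}\,dt=\sum_{w_i\ne0}\frac{\dot w_i}{w_i}|w_i|^\zeta\int_{t_0|w_i|}^{t_0}\frac{Q(t)}{t^{\zeta+1}}\,dt,\qquad E(\zeta)=\sum_{w_i\ne0}\frac{\dot w_i}{w_i}|w_i|^\zeta.$$
Because $|Q(t)|\le Ct^2$, the terms on the right are $O(|w_i\dot w_i|)$, locally uniformly on $\operatorname{Re}\zeta>2$. So the right side and $E$ are holomorphic there.

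Suppose $E(\alpha)\ne0$. Then the integral on the left continues analytically to a neighborhood of $\alpha$. So does $\int_0^\infty\Delta(t)t^{-\zeta-1}dt$, since the difference of the two integrals is holomorphic on $0<\operatorname{Re}\zeta<\alpha+2$. Let $\varepsilon'$ be an independent copy of $\varepsilon$ and let $Z\sim N(0,2)$. Then
$$\mathbb E|\varepsilon-\varepsilon'|^\zeta=\mathbb E|Z|^\zeta-\frac2\pi\Gamma(\zeta+1)\sin\frac{\pi\zeta}2\int_0^\infty\frac{\Delta(t)}{t^{\zeta+1}}\,dt.$$
For $0<\zeta<2$ this is the usual integral formula for absolute moments, and it extends analytically to $0<\operatorname{Re}\zeta<\alpha$. The left side would therefore continue across $\alpha$, its abscissa of convergence. Landau's theorem states that the Laplace transform of a positive measure is singular at its abscissa of convergence [19, Chapter II, Section 5]. This contradiction proves $E(\alpha)=0$. That is (i) when $\alpha$ is an even integer, and (ii) otherwise.

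*Step 2: case (i).* Polarization and Fourier transformation show that $\sum_j\prod_{l=1}^r\psi_j(\tau_l)$ has zero derivative in direction $\eta$ whenever
$$\tau_l=\widehat W(\xi^{(l)}),\qquad \xi^{(1)}+\dots+\xi^{(r)}=0.$$
Since $r\ge3$, the frequencies can be chosen so that all gradients $\nabla\widehat W(\xi^{(l)})$ are nonzero and the first two are not parallel. At such a point the map to $(\tau_1,\dots,\tau_r)$ is a submersion: a linear relation $(b_l)$ among the differentials would make all the vectors $b_l\nabla\widehat W(\xi^{(l)})$ equal, hence zero. The identity therefore holds on an open set, and by analyticity on $J^r$. Using (11) and $\eta_0=0$, we find that
$$\sum_j\prod_{l=1}^r[z^j]\phi_+^{k_l}$$
has zero derivative for all positive integers $k_1,\dots,k_r$.

Let $M=\max(\deg\phi,\deg\eta)$ and choose $(k_1,\dots,k_r)=(1,k,M,\dots,M)$. Along the line $\phi+\delta\eta$, only $j=M$ contributes, and the sum is $\phi_1^{M(r-2)}\phi_M[z^M]\phi_+^k$. Since $\eta_1=0$, the choice $k=M$ gives $\eta_M=0$. Hence $\phi_M\ne0$, and
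$$[z^M](\phi_+^{k-1}\eta)=0\qquad\text{for all }k\ge1.$$
If $\eta_jz^j$ were the lowest nonzero term of $\eta$, the choice $k=M-j+1$ would give $\phi_1^{M-j}\eta_j=0$. Thus $\eta=0$.

*Step 3: case (ii).* We use the singularity of a non-even power, as in the theory of $L^p$ isometries (Rudin [17]). Put $\kappa=\alpha-1$ and $R(x)=|x|^\kappa\operatorname{sgn}x$. This function is smooth away from zero and not infinitely differentiable at zero. By continuity, (ii) holds for all $f\in\ell^1$.

The functionals $w_{j,s}$ are pairwise nonproportional. Indeed, their Fourier symbols are $e^{is\cdot\xi}\psi_j(\widehat W(\xi))$, the second factor is real, and the $P_j$ have distinct degrees. Fix an index $i_0$. By Baire's theorem, a dense set of $f\in\ker w_{i_0}$ satisfies $w_i(f)\ne0$ for all $i\ne i_0$. Take such an $f$, and take $f'$ with $w_{i_0}(f')=1$. For all real $t$,
$$\sum_iR\big(w_i(f)+tw_i(f')\big)\,\{\dot w_i(f)+t\dot w_i(f')\}=0.$$

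Fix an integer $k>\kappa+1$ and a real $x$. Take the $k$th forward difference with step $\delta$ at $t=x\delta$, divide by $\delta^\kappa$, and let $\delta\downarrow0$. Unit-step differences of $R$ of orders $k$ and $k-1$ are bounded on $\mathbb R$. By homogeneity and the product rule for differences, the $i$th term is bounded by
$$C|w_i(f')|^\kappa\big(|\dot w_i(f)|+|\dot w_i(f')|\big),$$
which is summable. Each term with $i\ne i_0$ is smooth near $t=0$, so it tends to zero. The limit is therefore $R_k(x)\dot w_{i_0}(f)=0$, where $R_k$ is the $k$th unit-step difference of $R$. The function $R_k$ is not identically zero, since it is not smooth at zero.

Thus $\dot w_{i_0}$ vanishes on $\ker w_{i_0}$ and is a multiple of $w_{i_0}$. It follows that each $\dot P_j$ is a multiple of $P_j$. Since $\eta_1=0$, the leading coefficients show that this multiple is zero. The linear coefficients then give $\eta_j=0$. ∎

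## 4 Asymptotic Results

For $T\ge2$, define
$$r_n=\begin{cases}(n_1+n_2)^{-1/2}&\text{if the errors are Gaussian and }T\le p-2,\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

### 4.1 Consistency Results

We match empirical characteristic functions, following Feuerverger and McDunnough [7], separately over the whole lattice and along one long edge. Enumerate all linear forms
$$U_k(s)=\sum_{u\in\{0,1,\dots\}^2}\Big(b_u^{(k)\prime}x_{s+u}+\sum_{t=1}^Tf_{u,t}^{(k)}y_{s+u,t}\Big),\qquad k\ge1,$$
with finitely many nonzero coefficients, all rational. Put
$$\hat m_k^I=\frac1n\sum_{s\in\Lambda}e^{iU_k(s)},\qquad \hat m_k^E=\frac1{n_1}\sum_{s\in\Lambda:\,s_2=1}e^{iU_k(s)},$$
omitting terms that involve sites outside $\Lambda$. Let $m_{n,k}^I(\theta)$ and $m_{n,k}^E(\theta)$ be their conditional expectations given $X$ under $\theta$. With $\pi_k=2^{-k}(1+\|f^{(k)}\|_1)^{-2}$, let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of the continuous function
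$$\mathcal Q_n(\theta)=\sum_k\pi_k\Big\{n|\hat m_k^I-m_{n,k}^I(\theta)|^2+n_1|\hat m_k^E-m_{n,k}^E(\theta)|^2\Big\}.$$

**Theorem 1.** Under Assumptions 1–5, for every fixed $p\ge1$ and $T\ge2$,
$$\lim_{M\to\infty}\ \limsup_{n_2\to\infty}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big(|\hat\theta_n-\theta|>Mr_n\big)=0.$$

*Proof.* *Step 1: sampling error.* Let $w_{s,i}$ be the coefficient of $\varepsilon_i$ in $U_k(s)$. By Lemma 1, both $\sum_s|w_{s,i}|$ and $\sum_i|w_{s,i}|$ are at most $C\|f^{(k)}\|_1$. For a sum over $N$ sites, the Efron–Stein inequality [6] gives
$$\operatorname{Var}\Big(\sum_se^{iU_k(s)}\,\Big|\,X\Big)\le\sum_i\Big(\sum_s|w_{s,i}|\Big)^2\le CN\|f^{(k)}\|_1^2.$$
Hence $\mathbb E_\theta\mathcal Q_n(\theta)\le C$ uniformly on $\Theta$. Since $\hat\theta_n$ is a minimizer,
$$\sum_k\pi_k\Big\{n|m_{n,k}^I(\hat\theta_n)-m_{n,k}^I(\theta)|^2+n_1|m_{n,k}^E(\hat\theta_n)-m_{n,k}^E(\theta)|^2\Big\}\le4\mathcal Q_n(\theta).\tag{12}$$

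*Step 2: limits.* Extend the covariates to an i.i.d. field on $\mathbb Z^2$. Let $M_k^I(\theta)$ and $M_k^E(\theta)$ be the values of $\mathbb E_\theta e^{iU_k((1,1))}$ in the models on $\mathbb Z^2$ and on $\mathbb H$. Fix $k$. By (2), each summand of $m_{n,k}^I$ or $m_{n,k}^E$ is
$$\exp\Big(i\sum_ub_u'x_{s+u}+i\sum_{u,t}f_{u,t}\mu_{s+u}\Big)\ \mathbb E\exp\Big(i\sum_lw_{s,l}\varepsilon_l\Big).$$
By Lemma 1, its derivatives in $\theta$ up to order two are bounded near $\Theta$ by $C\sum_u\varrho^{d(s,u)}(1+|x_u|^2)$, which has bounded expectation.

Replacing $\Lambda$ by the corresponding infinite graph $G'$ changes the summand and its gradient by $O(\varrho^{d(s,G'\setminus\Lambda)})$ in $L^1$. These errors average to zero. The mean ergodic theorem now gives convergence of $m_{n,k}^I$ and $m_{n,k}^E$ to $M_k^I$ and $M_k^E$, with their gradients, at each $\theta$. The bound on second derivatives makes the convergence uniform, in probability, on a neighborhood of $\Theta$. This step involves only $X$, whose law does not depend on the true parameter.

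*Step 3: identification of the limits.* The sequence $M^E=(M_k^E)_k$ determines the joint law of $X,Y_1,\dots,Y_T$ on $\mathbb H$, hence $\mu$ and $\Gamma_1^{\mathbb H}$. Lemma 4 determines $\phi$. Equation (2) then determines $g_\vartheta(X)$, and Assumption 4 determines $\vartheta$. So $M^E$ is injective on $\Theta$.

Next suppose that $M^E$ or $M^I$ has zero derivative in a direction $(\eta,\dot\vartheta)$, and let dots refer to this direction. By continuity and translation invariance, the derivative also vanishes for all finitely supported real coefficients $b,f$. Uniqueness of Fourier transforms in $b$ gives, for each $f$,
$$iL(f)\sum_{s,t}f_{s,t}\dot\mu_s+\dot L(f)=0\qquad\text{almost surely}.$$
Replace $f$ by $\delta f$ and let $\delta\to0$ along a sequence. Since
$$\dot L(\delta f)=-\delta^2\sum_iw_i\dot w_i+o(\delta^2),$$
we obtain first $\dot\mu=0$, then $\dot L\equiv0$, and then $\dot\Gamma_k=0$ for $k<T$.

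For $M^E$, Lemma 4 gives $\eta=0$. For $M^I$, Lemma 3 gives $\eta=0$ when $T\ge p-1$, and Lemma 5 gives it when the errors are non-Gaussian. In each case $\dot\mu=0$ and Assumption 4 then give $\dot\vartheta=0$.

*Step 4: inversion.* Use compactness of $\Theta$ and of the unit sphere of directions. Finitely many coordinates of $M^E$ have a joint derivative whose least singular value is bounded below on $\Theta$. By Step 2 and uniform continuity of that derivative, there are $c,\delta>0$ such that, with probability tending to one,
$$\sum_k\pi_k|m_{n,k}^E(\theta')-m_{n,k}^E(\theta)|^2\ge c|\theta'-\theta|^2\tag{13}$$
for all $\theta,\theta'\in\Theta$ at distance at most $\delta$. Pairs at distance at least $\delta$ form a compact set, on which finitely many coordinates of $M^E$ give uniform separation. So (13) holds for all pairs after decreasing $c$. With (12), this proves the uniform rate $n_1^{-1/2}$, which has the order of $(n_1+n_2)^{-1/2}$.

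When $T\ge p-1$ or the errors are non-Gaussian, Step 3 also gives (13) for $m^I$ and nearby pairs. As $\hat\theta_n$ is uniformly consistent, (12) then gives the rate $n^{-1/2}$. ∎

### 4.2 Lower Bounds

**Theorem 2.** Let Assumptions 1–5 hold with Gaussian errors, $p\ge4$ and $T\ge2$. Let $\phi^*,\phi^{(1)},\phi^{(2)}$ be as in (5).

(a) If $\Phi$ contains a neighborhood of $\phi^*$, there is $c>0$ such that
$$\liminf_{n_2\to\infty}\ \inf_{\tilde\phi_p}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big(|\tilde\phi_p-\phi_p|\ge c\,r_n\big)\ge\frac14,$$
where the infimum is over all estimators. This holds even if $\vartheta$ is known. Thus the minimax rate is $(n_1+n_2)^{-1/2}$ for $T\le p-2$ and $n^{-1/2}$ for $T\ge p-1$.

(b) Let $T\le p-2$, and keep only $X$ and the responses at sites with $d(s)>b$. The total variation distance between the laws of these data under $(\phi^{(1)},\vartheta)$ and $(\phi^{(2)},\vartheta)$ is at most $C\sqrt{n_1}\,\varrho^b$. If $b/\log n\to\infty$, no estimator based on these data is consistent at both points.

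*Proof.* Given $X$, the responses are Gaussian. By (2), their mean depends on $\phi$ only through $\phi(1)$, which is the same for each pair compared below. Let $\Sigma_\phi$ be their covariance matrix.

Write $(V_1,\dots,V_T)$ as $B_\phi(\varepsilon_1,\dots,\varepsilon_T)$ plus an independent term. The inverse of $B_\phi$ is block lower triangular, with blocks $I-\phi_0W_n$ and $-\phi_iW_n$, so its norm is bounded. Hence $\Sigma_\phi\succeq B_\phi B_\phi'\succeq c_0I$ for some $c_0>0$. The same lower bound holds for principal submatrices.

For Gaussian laws with equal means and two such covariance matrices, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\{\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}(\Sigma_2-\Sigma_1)\}\le C\|\Sigma_2-\Sigma_1\|_F^2.$$
By Pinsker's inequality, their total variation distance is at most $C\|\Sigma_2-\Sigma_1\|_F$. This bound does not depend on $X$, so it also holds for the joint laws.

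For (a), compare $\phi^*$ with $\phi^*+\delta\eta^*$. Their last coordinates differ by $\delta$. If $T\le p-2$, Lemma 2(b) shows that every relevant $\Gamma_k^{\mathbb Z^2}$ has zero derivative. Apply Taylor's theorem to $\Gamma_k^{\mathbb Z^2}$ and the mean value theorem to $\Gamma_k^\Lambda-\Gamma_k^{\mathbb Z^2}$. By (3), each covariance entry for sites $s,u$ changes by at most
$$C\varrho^{d(s,u)}\big(\delta^2+\delta\varrho^{d(s)}\big).$$
At most $4n_1$ sites have any given value of $d(s)$. Therefore
$$\|\Sigma_{\phi^*+\delta\eta^*}-\Sigma_{\phi^*}\|_F^2\le C(n\delta^4+n_1\delta^2).$$
If $T\ge p-1$, we use instead the bound $Cn\delta^2$, which follows directly from (3).

Take $\delta=2cr_n$ and recall that $n\le n_1^2$. In both cases a small $c$ makes the total variation distance at most $1/2$. Any test between the two points then errs with probability at least $1/4$ under one of them. Applying this to the test that selects the value nearer to $\tilde\phi_p$ proves the lower bound. Theorem 1 gives the matching upper bound.

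For (b), Lemma 2(a) shows that the covariances on $\mathbb Z^2$ agree exactly. By (3), the squared Frobenius distance between the retained covariance matrices is at most
$$C\sum_{s:\,d(s)>b}\varrho^{2d(s)}\le Cn_1\varrho^{2b}.\qquad∎$$

We add three remarks on the scope of these results.

First, the lower bounds for $T\le p-2$ also hold for some covariates that vary in time. Fix a network with one covariate and positive $\beta,\lambda_l,\gamma_l$. Let the $x_{s,t}$ be i.i.d. with $g_\vartheta(x_{s,t})\sim N(0,1)$, and observe them in periods $1,\dots,T$. The conditional mean of the responses is $B_\phi g_\vartheta(X)$, and the conditional covariance is $2\Sigma_\phi-B_\phi B_\phi'$. Each compared pair shares $\phi_0,\dots,\phi_{T-1}$, hence $B_\phi$, so the same proof applies. We claim no upper bound for time-varying covariates.

Second, the slow rate is a worst-case rate. At $\phi(z)=az$, Cauchy's formula gives
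$$\dot c_0(\tau)=\frac{2\tau\,\eta(a\tau)}{(1-a^2\tau^2)^2},$$
which vanishes identically only for $\eta=0$. The Taylor coefficients of $c_0$ are polynomials in $\phi$, so this derivative is injective outside a proper algebraic set. At each fixed parameter outside that set, the proof of Theorem 1 gives the rate $n^{-1/2}$ with two periods.

Third, one period does not suffice in general. If $p\ge3$ and the errors are symmetric, the polynomials $\pm a(z-z^3)$ give the same law to $(X,Y_1)$. Both vanish at $z=1$, and changing the sign replaces $\Psi_j$ by $(-1)^j\Psi_j$.

## 5 Numerical Example

The smallest case can be checked by hand. Take $p=4$, $T=2$ and $a=0.1$. The coefficients at lags $1$ to $4$ are
$$\phi^{(1)}:\ (0.2,\ 0.3,\ 0,\ 0),\qquad \phi^{(2)}:\ (0.2,\ 0.2,\ 0.2,\ -0.1).$$
By (7), both models have
$$c_0(\tau)=\frac1{(1-0.5\tau)}\cdot\frac{1-0.3\tau}{1+0.2\tau-0.03\tau^2},\qquad c_1(\tau)=\frac1{(1-0.5\tau)}\cdot\frac{0.2\tau}{1+0.2\tau-0.03\tau^2}.$$
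With Gaussian errors, two complete consecutive cross sections of $\mathbb Z^2$ therefore have the same law under a second-order and a fourth-order model. A third period separates them, since $c_2(1)$ equals $50/117$ in the first model and $40/117$ in the second.

An edge separates them without a third period. The table lists the terms of total degree four in the kernel (8), with coefficients in units of $10^{-4}$.

| Model | $\tau^3\sigma$ | $\tau^2\sigma^2$ | $\tau\sigma^3$ | Sum |
|---|---|---|---|---|
| $\phi^{(1)}$ | 24 | 156 | 0 | 180 |
| $\phi^{(2)}$ | 16 | 172 | −8 | 180 |

The interior covariance reveals only the last column, while the covariance near an edge reveals every entry.
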